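# A short proof of the de Luna–Waernbaum covariate selection theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Luna & Waernbaum (2005) represent a treatment, a potential outcome and a set of covariates by a directed acyclic graph in which the treatment and the outcome have no children. Their main result is that the parents of either variable contain exactly one minimal d-separator of the two, and that a two-step algorithm identifies it. We prove the graphical result in two paragraphs from the definition of d-separation alone. Identification follows under overlap, for a faithful distribution or when the independencies are required of all compatible distributions with overlap. The same argument covers chain graphs under the Lauritzen–Wermuth–Frydenberg interpretation, an extension conjectured in the original paper.

**Keywords:** Chain graphs, d-separation, Observational studies, Potential outcomes.
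**JEL:** C14

## 1 Introduction

In the potential outcome model of Rubin (1974), a treatment effect can be estimated from observational data by comparing treated and untreated units with similar covariates. The covariates must be rich enough to remove confounding. They should also be few, because the bias of a matching estimator grows with the number of continuous variables matched on (Abadie & Imbens 2006).

De Luna & Waernbaum (2005), hereafter LW, proposed to keep the covariates that predict the treatment and then, among these, the ones that predict the outcome. The order may also be reversed. Their main result (Proposition 9, Corollaries 10 and 11, and the identification statements of Section 4.2) says that each order leads to a uniquely determined minimal set.

Several routes to this result and its relatives are known. De Luna, Waernbaum & Richardson (2011) use the calculus of conditional independence and weak transitivity. Guo, Lundborg & Zhao (2022) strengthen the latter property to obtain minimality under inclusion. Cohen & Parmentier (2019) argue directly with paths, and Rotnitzky & Smucler (2020) study the outcome-based set in connection with efficiency.

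In this paper we give a proof of the graphical result that needs no auxiliary theorem. We show that the separating sets of parents are closed under intersection, by looking at one shortest path. Both ideas have a history. Closure under intersection is the classical route to the uniqueness of a Markov boundary (Pearl 1988). The closest argument to ours is the shortest-walk verification of the intersection axiom in Lauritzen & Sadeghi (2018, Theorem 1); a similar truncation appears in Cohen & Parmentier (2019, Lemma 5). Our observation is that this step works directly for ordinary paths and for two arbitrary sets of parents, which makes the rest of the machinery unnecessary.

Sections 2 and 3 give the model and its graph. Section 4 contains the proof, the identification result and the extension to chain graphs. Section 5 compares the proof with earlier ones.

## 2 Framework: Potential outcomes

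Let $T\in\{0,1\}$ be the treatment, $Y_0$ and $Y_1$ the potential outcomes, and $\mathbf X$ a finite set of pre-treatment variables. The outcome $Y_j$ is observed when $T=j$. We fix $j\in\{0,1\}$ throughout. The overlap assumption is

**(C.1)** $P(T=j\mid\mathbf X)>0$ almost surely.

If (C.1) holds and $Y_j\perp\!\!\!\perp T\mid\mathbf S$ for some $\mathbf S\subseteq\mathbf X$, then for integrable $Y_j$,
$$E(Y_j)=E\big(E(Y_j\mid\mathbf S,T=j)\big),$$
and the right-hand side involves only observed quantities. The aim is to find such a set $\mathbf S$ that cannot be reduced.

## 3 Graphical setting

### 3.1 Separation and independence

A path in a directed acyclic graph (DAG) is a sequence of distinct nodes in which consecutive nodes are joined by an arrow, in either direction. An inner node $N$ of a path is a *collider* if the path has the form $\to N\leftarrow$ at $N$. The other inner nodes are *non-colliders*. Every node counts as its own descendant.

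**Definition 1** *(Pearl 2000, Sec. 1.2) A path with end nodes outside $\mathbf S$ is open given $\mathbf S$ if none of its non-colliders is in $\mathbf S$ and each of its colliders has a descendant in $\mathbf S$. For disjoint sets of nodes, $\mathbf S$ d-separates $\mathbf A$ from $\mathbf B$, written $\mathbf A\perp_d\mathbf B\mid\mathbf S$, if no path from $\mathbf A$ to $\mathbf B$ is open given $\mathbf S$.*

**Definition 2** *A distribution is compatible with the graph if $\mathbf A\perp_d\mathbf B\mid\mathbf S$ always implies $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf S$. It is faithful if the two statements are always equivalent.*

LW define compatibility by factorization along the graph, which implies the property above (Lauritzen, Dawid, Larsen & Leimer 1990).

### 3.2 The graph of the model

As in LW, we consider a graph $\mathcal G_j$ on $\mathbf X\cup\{T,Y_j\}$ and assume only

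**(C.2)** $\mathcal G_j$ is a DAG in which $T$ and $Y_j$ have no children.

In particular, $T$ and $Y_j$ are not adjacent, and the assumption is symmetric in them. Let $\mathbf X_T$ and $\mathbf X_j$ be their respective sets of parents.

**Remark 3** *For $\mathbf S\subseteq\mathbf X$, we have $T\perp_d\mathbf X\setminus\mathbf S\mid\mathbf S$ if and only if $\mathbf S\supseteq\mathbf X_T$, and in that case $T\perp_d Y_j\mid\mathbf S$.* Indeed, a parent outside $\mathbf S$ is joined to $T$ by an open path of one arrow. On the other hand, every path to $T$ from a node outside $\mathbf X_T$ has a non-collider in $\mathbf X_T$, namely its last inner node. The same holds with $T,\mathbf X_T$ and $Y_j,\mathbf X_j$ interchanged.

## 4 Theory for the selection of covariates

### 4.1 The least d-separator among the parents

A member of a family of sets is *least* if it is contained in every member. It is then both the only member minimal under inclusion and the only member of minimum cardinality. The following theorem therefore contains Proposition 9 and Corollaries 10 and 11 of LW.

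**Theorem 4** *Assume (C.2). For $\mathbf S\subseteq\mathbf X_T$, the statements*
$$Y_j\perp_d T\mid\mathbf S\tag{1}$$
*and*
$$Y_j\perp_d\mathbf X_T\setminus\mathbf S\mid\mathbf S\tag{2}$$
*are equivalent, and there is a least set $\mathbf Q_j\subseteq\mathbf X_T$ satisfying them. The same holds with $T,\mathbf X_T$ and $Y_j,\mathbf X_j$ interchanged, giving a least set $\mathbf Z_j\subseteq\mathbf X_j$.*

**Proof.** By symmetry we need only treat $\mathbf Q_j$. A path from $Y_j$ to $T$ that is open given $\mathbf S$ ends with an arrow $N\to T$. Since $N$ is a non-collider, $N\in\mathbf X_T\setminus\mathbf S$, and deleting the arrow leaves an open path from $Y_j$ to $N$. Conversely, an open path from $Y_j$ to some $N\in\mathbf X_T\setminus\mathbf S$ avoids $T$, which would be a collider with no descendant in $\mathbf S$. Appending $N\to T$ gives an open path to $T$. Hence (1) and (2) are equivalent.

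The set $\mathbf X_T$ satisfies (2) vacuously. It thus suffices to show that if $\mathbf A,\mathbf B\subseteq\mathbf X_T$ satisfy (2), then so does $\mathbf C=\mathbf A\cap\mathbf B$. If not, take a shortest path from $Y_j$ to $\mathbf X_T\setminus\mathbf C$ that is open given $\mathbf C$. It has no non-collider in $\mathbf X_T$: one in $\mathbf C$ would block it, and one in $\mathbf X_T\setminus\mathbf C$ would end a shorter such path. Its last node lies outside $\mathbf A$ or outside $\mathbf B$, say outside $\mathbf A$. The path is then open given $\mathbf A$, because its non-colliders lie outside $\mathbf X_T\supseteq\mathbf A$ and its colliders have descendants in $\mathbf C\subseteq\mathbf A$. This contradicts (2) for $\mathbf A$. ■

The first paragraph follows the idea of LW's proof of their Corollary 10. The second replaces their uniqueness argument, which relies on the claim that a path from $Y_j$ to $T$ cannot be blocked by two different parents of $T$. That claim fails in general.

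**Example 5** *Let the graph consist of the path*
$$Y_j\leftarrow X_1\to X_2\leftarrow X_3\to X_4\to T$$
*and the arrows $X_2\to T$ and $X_3\to T$. The displayed path is blocked at both $X_3$ and $X_4$ given $\mathbf X_T=\{X_2,X_3,X_4\}$. A subset of $\mathbf X_T$ satisfying (1) must contain $X_2$. This opens the collider, so it must also contain $X_3$. These two nodes suffice, so $\mathbf Q_j=\{X_2,X_3\}$, while $\mathbf Z_j=\{X_1\}$.*

### 4.2 Identification from observed variables

Table 1 restates the algorithms of LW.

**Table 1:** The two algorithms. Each step selects a set of minimum cardinality.

| Step | Select | Subject to |
|---|---|---|
| A1 | $\mathbf U\subseteq\mathbf X$ | $T\perp\!\!\!\perp\mathbf X\setminus\mathbf U\mid\mathbf U$ |
| A2 | $\mathbf S\subseteq\mathbf U$ | $Y_j\perp\!\!\!\perp\mathbf U\setminus\mathbf S\mid\mathbf S,\,T=j$ |
| B1 | $\mathbf U\subseteq\mathbf X$ | $Y_j\perp\!\!\!\perp\mathbf X\setminus\mathbf U\mid\mathbf U,\,T=j$ |
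| B2 | $\mathbf S\subseteq\mathbf U$ | $T\perp\!\!\!\perp\mathbf U\setminus\mathbf S\mid\mathbf S$ |

To connect the table with Theorem 4, we must remove the condition $T=j$. This is equation (5) of LW, which is stated there without proof.

**Lemma 6** *Assume (C.1). If $\mathbf S\subseteq\mathbf W\subseteq\mathbf X$ and $Y_j\perp\!\!\!\perp T\mid\mathbf W$, then*
$$Y_j\perp\!\!\!\perp\mathbf W\setminus\mathbf S\mid\mathbf S\quad\Longleftrightarrow\quad Y_j\perp\!\!\!\perp\mathbf W\setminus\mathbf S\mid\mathbf S,\,T=j.$$

**Proof.** The law of $\mathbf W$ given $T=j$ has the almost surely positive density $P(T=j\mid\mathbf W)/P(T=j)$ with respect to the law of $\mathbf W$. The two laws thus have the same null sets. For bounded measurable $g$, the assumed independence gives $E(g(Y_j)\mid\mathbf W)=E(g(Y_j)\mid\mathbf W,T=j)$ almost surely. Each side of the equivalence says that, for every $g$, this function of $\mathbf W$ agrees with a function of $\mathbf S$ outside a null set. ■

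**Corollary 7** *Assume (C.2), and consider distributions that are compatible with $\mathcal G_j$ and satisfy (C.1).*

*(a) For every such distribution, $(\mathbf U,\mathbf S)=(\mathbf X_T,\mathbf Q_j)$ satisfies the independencies in A1 and A2, and $(\mathbf X_j,\mathbf Z_j)$ satisfies those in B1 and B2. Moreover, $Y_j\perp\!\!\!\perp T\mid\mathbf Q_j$ and $Y_j\perp\!\!\!\perp T\mid\mathbf Z_j$.*

*(b) If the distribution is faithful, these four sets are the least solutions of their steps, so the algorithms return $\mathbf Q_j$ and $\mathbf Z_j$. No proper subset $\mathbf S$ of $\mathbf Q_j$ or of $\mathbf Z_j$ satisfies $Y_j\perp\!\!\!\perp T\mid\mathbf S$.*

*(c) The conclusions of (b) also hold when each independence is required of all such distributions at once.*

**Proof.** By Remark 3, Lemma 6 applies with $\mathbf W=\mathbf X$ and with $\mathbf W=\mathbf X_T$. It removes the condition $T=j$ from B1, and from A2 when $\mathbf U=\mathbf X_T$. The four steps then correspond to d-separation statements whose least solutions are $\mathbf X_T$ and $\mathbf X_j$ by Remark 3, and $\mathbf Q_j$ and $\mathbf Z_j$ by Theorem 4. The last two sets are also the least solutions of (1) within $\mathbf X_T$ and $\mathbf X_j$. Compatibility now gives (a), and faithfulness gives (b).

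For (c), we use the fact that every DAG has a strictly positive faithful distribution on binary variables (Meek 1995). That distribution satisfies (C.1). An independence therefore holds for all the distributions considered exactly when the corresponding d-separation holds, and the argument for (b) applies. ■

**Remark 8** Part (c) is the reading of independence in LW's Theorem 3. For a single distribution, (b) needs an assumption such as faithfulness. Mutually independent variables are compatible with every graph, and for them both algorithms return the empty set.

### 4.3 Chain graphs

LW (Sec. 7) conjecture that (C.2) can be relaxed to

**(C.2′)** $\mathcal G_j$ is a chain graph in which every edge at $T$ or $Y_j$ is an arrow pointing into that node.

A chain graph may have undirected edges, but has no cycle that contains an arrow and follows all its arrows forwards. We use the Lauritzen–Wermuth–Frydenberg notion of separation, in the following form (Studený 1998, Sec. 5.1; Lauritzen & Sadeghi 2018, Sec. 3).

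A *route* is like a path, but may repeat nodes. Its *sections* are its maximal undirected stretches, which may be single nodes. A section is a *collider section* if arrows of the route point into it from both sides. A route is open given $\mathbf S$ if each collider section meets $\mathbf S$ and no other section does. Two sets are separated given $\mathbf S$ if no open route joins them.

**Theorem 9** *Theorem 4 and Corollary 7 hold under (C.2′), with this separation in place of d-separation, also in Definition 2.*

**Proof.** A route from another node to $T$ ends with an arrow $N\to T$, where $N\in\mathbf X_T$. The section containing this occurrence of $N$ is a non-collider section, with or without the last arrow. This gives Remark 3 as before, and deleting or appending the arrow gives the equivalence of (1) and (2).

Suppose that $\mathbf A$ and $\mathbf B$ satisfy (2) and $\mathbf C=\mathbf A\cap\mathbf B$ does not. Take a shortest route from $Y_j$ to $\mathbf X_T\setminus\mathbf C$ that is open given $\mathbf C$. Before the last position, no node of $\mathbf X_T$ occurs in a non-collider section: it would lie outside $\mathbf C$, and stopping there would give a shorter such route. The last node lies outside, say, $\mathbf A$. All non-collider sections then avoid $\mathbf A$, and all collider sections meet $\mathbf C\subseteq\mathbf A$. This contradicts (2) for $\mathbf A$, and Theorem 4 follows.

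The proof of Corollary 7 is unchanged, except that (c) now uses the existence of a strictly positive faithful binary distribution for every chain graph (Peña 2009). ■

## 5 Discussion

Arguments about d-separation become laborious when a path must stay open while the conditioning set shrinks. A collider may then close, and the path has to be rerouted through its descendants. In the proof of Theorem 4 the conditioning set changes once, from $\mathbf A\cap\mathbf B$ to the larger set $\mathbf A$, so no collider closes. This accounts for the savings over the other routes.

- **The original proof.** Besides the step discussed before Example 5, it relies on the theorem of Tian, Paz & Pearl (1998) that minimality can be checked one node at a time. A least set needs no such theorem.
- **Moralization.** One can pass to separation in an undirected graph, as Tian et al. (1998) do. This rests on the equivalence theorem of Lauritzen et al. (1990), whose proof contains the rerouting.
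- **Independence axioms.** The intersection axiom gives closure of (2) only when $\mathbf A\cup\mathbf B=\mathbf X_T$, so it is combined with weak union. Lauritzen & Sadeghi (2018) verify the axioms for walks, and a separate lemma transfers them to paths. Our closure argument is about as long as their verification of the intersection axiom alone. We also do not need weak transitivity, used for minimality by de Luna et al. (2011) and Guo et al. (2022).
- **Direct path arguments.** Cohen & Parmentier (2019, Theorem 1) write down a candidate for the least solution of (2). They prove that every solution contains it by an induction along the colliders of a path, with a detour to a descendant at each. We need neither the candidate nor the induction.

Several of these works prove more than LW's theorem. For instance, Cohen & Parmentier give an explicit formula, and Guo et al. allow unobserved variables. The simplification claimed here concerns the theorem of LW in its original generality, together with its extension to chain graphs.

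## References

Abadie, A. & Imbens, G. W. (2006), 'Large sample properties of matching estimators for average treatment effects', *Econometrica* **74**, 235–267.

Cohen, V. & Parmentier, A. (2019), 'Two generalizations of Markov blankets', arXiv:1903.03538.

de Luna, X. & Waernbaum, I. (2005), 'Covariate selection for non-parametric estimation of treatment effects', Working Paper 2005:4, IFAU, Uppsala.

de Luna, X., Waernbaum, I. & Richardson, T. S. (2011), 'Covariate selection for the nonparametric estimation of an average treatment effect', *Biometrika* **98**, 861–875.

Guo, F. R., Lundborg, A. R. & Zhao, Q. (2022), 'Confounder selection: Objectives and approaches', arXiv:2208.13871.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. & Leimer, H.-G. (1990), 'Independence properties of directed Markov fields', *Networks* **20**, 491–505.

Lauritzen, S. & Sadeghi, K. (2018), 'Unifying Markov properties for graphical models', *Annals of Statistics* **46**, 2251–2278.

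Meek, C. (1995), 'Strong completeness and faithfulness in Bayesian networks', *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 411–418.

Pearl, J. (1988), *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, San Mateo.

Pearl, J. (2000), *Causality*, Cambridge University Press, Cambridge.

Peña, J. M. (2009), 'Faithfulness in chain graphs: The discrete case', *International Journal of Approximate Reasoning* **50**, 1306–1313.

Rotnitzky, A. & Smucler, E. (2020), 'Efficient adjustment sets for population average causal treatment effect estimation in graphical models', *Journal of Machine Learning Research* **21**(188), 1–86.

Rubin, D. B. (1974), 'Estimating causal effects of treatments in randomized and nonrandomized studies', *Journal of Educational Psychology* **66**, 688–701.

Studený, M. (1998), 'Bayesian networks from the point of view of chain graphs', *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*, 496–503.

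Tian, J., Paz, A. & Pearl, J. (1998), 'Finding minimal d-separators', Technical Report 980007, Computer Science Department, University of California, Los Angeles.
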